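\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\title{Forced High-Resolution ODEs in Normed Spaces:\\ Sharp Gradient Norm Rates for Their Discretization in $\ell_p$, $1<p\le 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maskan, Zygalakis, Eftekhari and Yurtsever obtain Nesterov's method by discretizing a forced Euler--Lagrange equation. They show that its smallest squared gradient norm after $N$ steps is $\mathcal O(N^{-3})$, and they ask for a non-Euclidean version of their framework. We apply their force and their discretization to the Bregman Lagrangian. For smooth convex functions, the resulting scheme keeps the $\mathcal O(N^{-2})$ rate for function values in every norm, but it loses the inverse cubic gradient rate. In $\ell_p$ with $1<p\le2$ and the standard mirror map, its dimension-free worst case has exact order $N^{-2-p/2}$, for every fixed step-size $s\le 1/L$. Changing the mirror map does not help: in sufficiently high dimension, the lower bound holds for every $1$-strongly convex mirror map with a given quadratic growth constant. For arbitrary norms, such mirror maps and $s<1/L$, we prove the rate $\mathcal O(N^{-5/2})$, and no larger exponent holds in this generality.
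\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\|\cdot\|$ be a norm on $\R^d$ with dual norm $\|\cdot\|_*$. We study the problem
\begin{align}
\min_{x\in\R^d} f(x)
\end{align}
over the class $\mathcal F_L(R)$ of convex functions that satisfy $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ and have a minimizer $x^*$ with $\|x^*\|\le R$. All methods start at the origin, and $f^*=f(x^*)$.

For the Euclidean norm, Nesterov's Accelerated Gradient (NAG) method reduces the function value at the rate $\mathcal O(N^{-2})$ \citep{nesterov}. Its limit for small step-sizes is an ordinary differential equation \citep{su}, which extends to other norms through mirror maps \citep{krichene} and the Bregman Lagrangian \citep{wibisono}. NAG has a second guarantee,
\begin{align}\label{eq:cubic}
\min_{1\le k\le N}\|\nabla f(x_k)\|_2^2=\mathcal O\Big(\frac{R^2}{s^2N^3}\Big),
\end{align}
where $s$ is the step-size \citep{kimfessler,shi,chen}. This is a factor $N$ better than what function values imply, and \citet{du} recently showed that the bound of \citet{kimfessler} is attained. The High-Resolution ODE (HR-ODE) of \citet{shi} attributes the gain to a gradient correction term.

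\citet{maskan} interpret this term as an external force in the Euler--Lagrange equation. The Semi-Implicit Euler (SIE) discretization of their forced equation is exactly NAG, and their Theorem~6 gives \eqref{eq:cubic} with constant $12$ for $s\le1/L$. The first direction that they leave open is the extension to non-Euclidean spaces. Their force is a dual vector, so it can be applied to the Bregman Lagrangian without change. This raises two questions. Does \eqref{eq:cubic} survive the extension? If it does not, can a better mirror map restore it?

Our main contribution is a negative answer to both, together with the exact rate. \autoref{sec:forces} derives the forced Bregman ODE and its SIE discretization \eqref{BNAG}. In \autoref{sec:grad} we prove that, in $\ell_p$ with $1<p\le2$ and for fixed $sL\in(0,1]$,
\begin{align}\label{eq:main}
\sup_{d\ge1}\ \sup_{f\in\mathcal F_L(R)}\ \min_{1\le k\le N}\|\nabla f(x_k)\|_*^2\ \asymp\ \frac{R^2}{s^2N^{2+p/2}}
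\end{align}
when \eqref{BNAG} uses the standard mirror map. The lower bound holds for \emph{every} choice of mirror maps whose growth constant is bounded independently of the dimension. We also prove the rate $N^{-5/2}$ in every norm when $s<1/L$. Letting $p\downarrow1$ in \eqref{eq:main} shows that this exponent is the best possible for general norms.

Up to a shift in the weights, \eqref{BNAG} is the optimistic dual averaging form of acceleration \citep{cutkosky,joulani}, and its function value rate is known in that form. The only gradient bound that we know of for it in non-Euclidean norms is the resulting $\mathcal O(N^{-2})$. Our lower bound concerns this scheme and is not an oracle lower bound. \citet{yuan} obtain an inverse cubic rate for an accelerated mirror scheme with a separate gradient step. Methods designed for the gradient norm reach $N^{-4}$ in $\ell_p$, up to logarithms in \citep{diakonikolas} and without them in \citep{mirrorduality}.

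\section{External Forces and High-Resolution ODEs in Normed Spaces}\label{sec:forces}

We call $h:\R^d\to\R$ a \emph{$\Theta$-mirror map} if it is $1$-strongly convex with respect to $\|\cdot\|$ and $0\le h(x)\le\frac\Theta2\|x\|^2$. Then $\Theta\ge1$, the conjugate $h^*$ is $1$-smooth with respect to $\|\cdot\|_*$, and
\begin{align}\label{eq:growth}
\tfrac1{2\Theta}\|w\|_*^2\le h^*(w)\le\tfrac12\|w\|_*^2 .
\end{align}
The standard mirror map for $\ell_p$, $1<p\le2$, is $h_p(x)=\frac1{2(p-1)}\|x\|_p^2$, with $\Theta=1/(p-1)$ \citep{ball}. We write $q=p/(p-1)$ and $D_h(y,x)=h(y)-h(x)-\ip{\nabla h(x)}{y-x}$.

\subsection{Continuous-Time Analysis}

Assume for the derivation that $f$ and $h$ are twice differentiable. We pair the Bregman Lagrangian with the force from which \citet{maskan} derive NAG:
\begin{align*}
\mathcal L=e^{\alpha_t+\gamma_t}\big(D_h(Z_t,X_t)-e^{\beta_t}f(X_t)\big),\qquad
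F=-\sqrt s\,e^{\gamma_t-\beta_t}\frac{d}{dt}\big[e^{\beta_t-\alpha_t}\nabla f(X_t)\big],
\end{align*}
where $Z_t=X_t+e^{-\alpha_t}\dot X_t$. If $\dot\gamma_t=e^{\alpha_t}$, the forced equation $\frac d{dt}\partial_{\dot X}\mathcal L-\partial_X\mathcal L=F$ reads
\[
\frac d{dt}\nabla h(Z_t)+e^{\alpha_t+\beta_t}\nabla f(X_t)=e^{-\gamma_t}F .
\]
Take their parameters $e^{\alpha_t}=2/t$ and $e^{\beta_t}=t^2/4$, and put $W_t=\nabla h(Z_t)+\frac{t\sqrt s}{2}\nabla f(X_t)$. We obtain
\begin{align}\label{BODE}\tag{B-ODE}
\left\{~~\begin{aligned}
\dot X_t&=\tfrac2t(Z_t-X_t),\qquad Z_t=\nabla h^*\big(W_t-\tfrac{t\sqrt s}{2}\nabla f(X_t)\big),\\
\dot W_t&=-\big(\tfrac t2+\sqrt s\big)\nabla f(X_t).
\end{aligned}\right.
\end{align}
This system makes sense for every mirror map and every $f\in\mathcal F_L(R)$.

\begin{theorem}\label{thm:ode}
Let $h$ be a $\Theta$-mirror map, $f\in\mathcal F_L(R)$ and $s>0$. Every solution of \eqref{BODE} on $[t_0,\infty)$, $t_0>0$, satisfies $f(X_t)-f^*=\mathcal O(t^{-2})$.
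\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
Let $\cE(t)=\frac t2(\frac t2+\sqrt s)(f(X_t)-f^*)+h^*(W_t)-\ip{W_t}{x^*}+h(x^*)$. The last three terms have a non-negative sum. Differentiating and using the convexity of $f$, we get
\[
\dot\cE(t)\le-\big(\tfrac t2+\sqrt s\big)\ip{\nabla f(X_t)}{\nabla h^*(W_t)-Z_t}.
\]
The right side is non-positive because $\nabla h^*$ is monotone.
\end{proof}

\subsection{Discrete-Time Analysis}

Write $g_k=\nabla f(x_k)$. The SIE discretization of \eqref{BODE} with $t_k=k\sqrt s$ is
\begin{align}\label{BNAG}\tag{B-NAG}
\left\{~~\begin{aligned}
x_{k+1}&=\tfrac k{k+2}x_k+\tfrac2{k+2}\nabla h^*(\hat w_k),\qquad \hat w_k=w_k-\tfrac{sk}2g_k,\\
w_{k+1}&=w_k-\tfrac{s(k+2)}2g_{k+1},
\end{aligned}\right.
\end{align}
for $k\ge0$, with $x_0=0$ and $w_0=0$, so that $x_1=0$. For $h=\frac12\|\cdot\|_2^2$ this is the form of NAG analyzed in \citep[Theorem~6]{maskan}.

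\begin{theorem}\label{thm:lyap}
Let $h$ be a $\Theta$-mirror map, $f\in\mathcal F_L(R)$ and $0<s\le1/L$. Define $\xi_k=w_{k+1}-\hat w_k$, $D_k=D_{h^*}(w_k,\hat w_k)$ and
\[
\cE(k)=\tfrac{sk(k+2)}4(f(x_k)-f^*)+h^*(w_k)-\ip{w_k}{x^*}+h(x^*)\ge0 .
\]
Then \eqref{BNAG} satisfies
\begin{align}\label{eq:decrease}
\cE(k+1)-\cE(k)\le -D_k+D_{h^*}(w_{k+1},\hat w_k)-\tfrac1{2sL}\|\xi_k\|_*^2 .
\end{align}
Consequently, for $k\ge1$,
\begin{align}\label{eq:budgets}
f(x_k)-f^*\le\frac{2\Theta R^2}{sk(k+2)},\qquad \|w_k\|_*\le2\Theta R,\qquad
\sum_{l\ge0}\big(2D_l+(1-sL)\|\xi_l\|_*^2\big)\le\Theta R^2 .
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lyap}]
Put $b=s(k+2)/2$ and $z=\nabla h^*(\hat w_k)=x_{k+1}+\frac k2(x_{k+1}-x_k)$. The terms of $\cE$ that involve $w$ change by
\[
D_{h^*}(w_{k+1},\hat w_k)-D_k-b\ip{g_{k+1}}{z-x^*}.
\]
Since $(k+1)(k+3)\le(k+2)^2$, the first term of $\cE$ increases by at most $b(f(x_{k+1})-f^*)+\frac{bk}2(f(x_{k+1})-f(x_k))$. Hence
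\[
\cE(k+1)-\cE(k)\le D_{h^*}(w_{k+1},\hat w_k)-D_k-bD_f(x^*,x_{k+1})-\tfrac{bk}2D_f(x_k,x_{k+1}).
\]
In any norm, $D_f(y,x)\ge\frac1{2L}\|\nabla f(y)-\nabla f(x)\|_*^2$. Moreover, $\xi_k=-sg_{k+1}-\frac{sk}2(g_{k+1}-g_k)$, so convexity of the squared norm gives
\[
\|\xi_k\|_*^2\le b\big(s\|g_{k+1}\|_*^2+\tfrac{sk}2\|g_{k+1}-g_k\|_*^2\big).
\]
This proves \eqref{eq:decrease}. Summing it, with $D_{h^*}(w_{k+1},\hat w_k)\le\frac12\|\xi_k\|_*^2$ and $\cE(0)=h(x^*)\le\Theta R^2/2$, gives the first and third bounds in \eqref{eq:budgets}. Finally, $\cE(k)\le\cE(0)$ implies $h^*(w_k)\le\ip{w_k}{x^*}$, and \eqref{eq:growth} gives the second bound.
\end{proof}

\begin{remark}
In the Euclidean case, $\cE$ is the Lyapunov function used by \citet{maskan}, and $D_k=\frac{s^2k^2}8\|g_k\|_2^2$. The summability of $D_k$ then gives \eqref{eq:cubic}. In general, $D_k$ measures $g_k$ through the curvature of $h^*$ near $w_k$, and this curvature can be small.
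\end{remark}

\section{Implications for Gradient Norm Minimization}\label{sec:grad}

In this section we bound $G_N=\min_{1\le k\le N}\|\nabla f(x_k)\|_*$ for the iterates of \eqref{BNAG}.

\subsection{New Upper Bounds}

The first result uses no lower bound on the local curvature of $h^*$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ such that, for every norm, every $\Theta$-mirror map, every $f\in\mathcal F_L(R)$, $0<s<1/L$ and $N\ge1$,
\[
G_N^2\le\frac{C\,\Theta^2}{1-sL}\cdot\frac{R^2}{s^2N^{5/2}} .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The idea is that $w_k$ is bounded and has small second differences, so its first differences cannot all be large. Since $G_1\le LR$, we may assume $N\ge2$. Let $\Delta_k=w_k-w_{k-1}=-\frac{s(k+1)}2g_k$. Then $\hat w_k=w_k+\frac k{k+1}\Delta_k$, and therefore
\[
(k+1)\Delta_{k+1}=k\Delta_k+(k+1)\xi_k .
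\]
Fix an integer $1\le\tau\le N/2$. The interval $(N/2,N]$ contains at least $N/(4\tau)$ disjoint windows $I=\{k,\dots,k+\tau-1\}$. For $j\in I$ we have $\Delta_j=\frac kj\Delta_k+\sum_{l=k}^{j-1}\frac{l+1}j\xi_l$, with $k/j\ge\frac12$. Summing over $j\in I$ and using $\|\Delta_k\|_*\ge sNG_N/4$ yields
\begin{align}\label{eq:window}
\frac{sN}8G_N\le\frac{\|w_{k+\tau-1}-w_{k-1}\|_*}{\tau}+\Big(\tau\sum_{l\in I}\|\xi_l\|_*^2\Big)^{1/2}.
\end{align}
By \eqref{eq:budgets}, for some window the right side is at most $4\Theta R/\tau+2\tau R\sqrt{\Theta/((1-sL)N)}$. Take $\tau=\lfloor N^{1/4}\rfloor$.
\end{proof}

In $\ell_p$, the terms $D_k$ improve the estimate of the first term in \eqref{eq:window}.

\begin{theorem}\label{thm:upper}
Let $1<p\le2$, $\|\cdot\|=\|\cdot\|_p$ and $h=h_p$. For every $d$, every $f\in\mathcal F_L(R)$, $0<s\le1/L$ and $N\ge1$,
\[
G_N^2\le C_p\,\frac{R^2}{s^2N^{2+p/2}},
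\]
where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In Appendix~\ref{app:upper} we prove, with constants depending only on $p$, that
\begin{align}\label{eq:lp}
\sum_{l\ge0}\big(D_l+\|\xi_l\|_q^2\big)\le CR^2,\qquad
\|w_{k+\tau-1}-w_{k-1}\|_q^q\le CR^{q-2}\,\tau\sum_{l=k}^{k+\tau-1}D_l .
\end{align}
Let $N\ge2$, and choose a window that carries at most a fraction $4\tau/N$ of the first sum. Then \eqref{eq:window} gives
\[
sNG_N\le CR\big(\tau^{2/q-1}N^{-1/q}+\tau N^{-1/2}\big).
\]
For $\tau=\lfloor N^{1/2-p/4}\rfloor$, both terms in the bracket are $\mathcal O(N^{-p/4})$.
\end{proof}

\subsection{A Matching Lower Bound for Every Mirror Map}

\begin{theorem}\label{thm:lower}
Let $1<p\le2$, $\Theta\ge1$ and $0<s\le1/L$. There is $c>0$, depending only on $\Theta$ and $sL$, with the following property. For every $N\ge1$ there is $d_0=d_0(N,p,\Theta,sL)$ such that, for every $d\ge d_0$, every $\Theta$-mirror map on $(\R^d,\|\cdot\|_p)$ and every $R>0$, some $f\in\mathcal F_L(R)$ satisfies
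\[
G_N^2\ge c\,\frac{R^2}{s^2N^{2+p/2}} .
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:lower}. We outline it here for $s=R=1$.

First, $h^*$ is almost invariant under blockwise rotations on a random subspace of $\ell_q^d$ made of Euclidean blocks. Filling $n$ planar blocks with vectors of length $n^{-1/q}$ changes $h^*$ by $\mathcal O(1)$. So at some point, one plane has curvature $\eta_u\lesssim n^{2/q-1}$ along a circle on which $h^*$ rises by at most $E\asymp1/n$.

Second, we prescribe gradients that move $\hat w_k$ around this circle. They have squared norm of order $E/k^2$, while the force dissipates only $\mathcal O(E\eta_u)$ of the Lyapunov function per step.

Third, we compensate for this dissipation with a trajectory in another block, where the curvature is of order one. It satisfies the convexity inequalities with a surplus that is sufficient when $E\eta_u\lesssim1/N$. This allows $n\asymp N^{p/2}$, and hence $G_N^2\gtrsim N^{-2-p/2}$.

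\begin{corollary}
For fixed $1<p\le2$ and $sL\in(0,1]$, the scheme \eqref{BNAG} with $h=h_p$ satisfies \eqref{eq:main}. In Theorem~\ref{thm:general}, the exponent $5/2$ cannot be replaced by a larger absolute constant, even if the prefactor may depend arbitrarily on $\Theta$ and $sL$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the second claim, take $p$ close to $1$.
\end{proof}

\begin{remark}
The proof borrows three ideas. Making a function nearly symmetric on a random subspace is the principle behind the proof of Dvoretzky's theorem by \citet{milman}. The trajectory with a surplus is a sliding-window variant of the maximum-of-coordinates functions in \citep{nemirovski,guzman}. The objective is recovered from the trajectory by the interpolation theorem of \citet{taylor}.
\end{remark}

\begin{remark}
The dimension must grow with $N$ when $p<2$. For fixed $d$, a multiple of $\|x\|_2^2$ is a mirror map with $\Theta=d^{2/p-1}$, and it gives the rate $N^{-3}$ with a constant that depends on $d$.
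\end{remark}

\section{Conclusion and Future Directions}

The force and the discretization that \citet{maskan} use for convex functions extend to every norm with the same function value rate. The inverse cubic gradient rate does not extend. In $\ell_p$ with $1<p\le2$, the best dimension-free exponent over mirror maps with bounded growth constant is $2+p/2$, and the standard map attains it. A non-Euclidean version of their Theorem~6 therefore requires a change to the scheme itself, for example a different force.

We have not determined the leading constants or the smallest dimension $d_0$, and our objective depends on the horizon $N$. It also remains open whether Theorem~\ref{thm:general} has an analogue at $s=1/L$ for all mirror maps, and what the exact gradient rate of \eqref{BODE} is.

\appendix
\section{Appendix}

\subsection{Proof of the Estimates in Theorem~\ref{thm:upper}}\label{app:upper}

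We prove \eqref{eq:lp}. Here $h^*=\frac{p-1}2\|\cdot\|_q^2$, and $c,C>0$ depend only on $p$. For $w\ne0$ let $H_w(u)=\|w\|_q^{2-q}\sum_i|w_i|^{q-2}u_i^2$. The Hessian of $\frac12\|\cdot\|_q^2$ at $w$ is the quadratic form
\[
(q-1)H_w(u)-(q-2)\|w\|_q^{2-2q}\Big(\sum_i|w_i|^{q-2}w_iu_i\Big)^2 .
\]
By Cauchy--Schwarz and $(p-1)(q-1)=1$, it follows that $(p-1)H_w(u)\le\nabla^2h^*(w)[u,u]\le H_w(u)$. Define
\[
Q(w,u)=(\|w\|_q+\|u\|_q)^{2-q}\sum_i(|w_i|+|u_i|)^{q-2}u_i^2,\qquad Q(0,0)=0 .
\]
We claim that, for $\theta\in[\frac12,1]$,
\begin{align}\label{eq:Q}
D_{h^*}(w,w+\theta u)\ge cQ(w,u),\qquad D_{h^*}(w-u,w)\le CQ(w,u).
\end{align}
The first divergence equals $\int_0^\theta t\,\nabla^2h^*(w+tu)[u,u]\,dt$. Its lower bound follows from $\|w+tu\|_q\le\|w\|_q+\|u\|_q$ and the scalar inequality $\int_0^{1/2}t|a+tb|^{q-2}dt\ge c(|a|+|b|)^{q-2}$, which holds by homogeneity and compactness.

For the second bound, suppose first that $\|u\|_q\le\|w\|_q/2$. Then $\|w-tu\|_q\ge(\|w\|_q+\|u\|_q)/3$ for $t\in[0,1]$, and we integrate the upper Hessian bound. Otherwise $Q(w,u)\ge3^{2-q}\|u\|_q^2$, while $D_{h^*}(w-u,w)\le\frac12\|u\|_q^2$. This proves \eqref{eq:Q}.

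Since $\hat w_k=w_k+\frac k{k+1}\Delta_k$, we conclude that, for $k\ge1$,
\begin{align}\label{eq:QD}
Q(w_k,\Delta_k)\le CD_k,\qquad D_{h^*}(w_{k-1},w_k)\le CD_k .
\end{align}
Smoothness gives $\|\nabla h^*(w)-\nabla h^*(w')\|_p^2\le2D_{h^*}(w,w')$. Comparing both $w_{k+1}$ and $\hat w_k$ with $w_k$, we obtain $\|\nabla h^*(w_{k+1})-\nabla h^*(\hat w_k)\|_p^2\le C(D_k+D_{k+1})$. Thus
\[
D_{h^*}(w_{k+1},\hat w_k)\le\ip{\xi_k}{\nabla h^*(w_{k+1})-\nabla h^*(\hat w_k)}\le\tfrac14\|\xi_k\|_q^2+C(D_k+D_{k+1}).
\]
Insert this in \eqref{eq:decrease} and sum. As $sL\le1$ and $\sum_kD_k\le\Theta R^2/2$, this proves the first bound in \eqref{eq:lp}.

For the second bound we use the Mazur map $\mathsf m(w)_i=|w_i|^{q/2}\operatorname{sign}(w_i)$. For scalars,
\[
2^{1-q/2}|a-b|^{q/2}\le|\mathsf m(a)-\mathsf m(b)|\le\tfrac q2\max(|a|,|b|)^{q/2-1}|a-b| .
\]
The right inequality, \eqref{eq:QD} and $\|w_l\|_q\le2\Theta R$ give $\|\mathsf m(w_l)-\mathsf m(w_{l-1})\|_2^2\le CR^{q-2}D_l$. The left inequality and Cauchy--Schwarz then give
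\[
\|w_{k+\tau-1}-w_{k-1}\|_q^q\le C\|\mathsf m(w_{k+\tau-1})-\mathsf m(w_{k-1})\|_2^2\le CR^{q-2}\,\tau\sum_{l=k}^{k+\tau-1}D_l ,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We write $|\cdot|$ for Euclidean norms and identify $\mathbb C$ with $\R^2$. Let $B_k=k(k+1)/2$. For sequences $(g_k)_{k\ge1}$ and $(z_l)_{l\ge0}$, define $\hat w_0[g]=0$ and
\[
\hat w_k[g]=-\frac12\sum_{l=1}^k(l+1)g_l-\frac k2g_k,\qquad \Av_k(z)=\frac1{B_k}\sum_{l=0}^{k-1}(l+1)z_l .
\]
For $s=1$, the scheme \eqref{BNAG} is $x_k=\Av_k(\nabla h^*(\hat w[g]))$. Direct calculation gives
\begin{gather}
\Av_{k+1}(z)-\Av_k(z)=\tfrac2{k+2}\big(z_k-\Av_k(z)\big),\label{eq:av}\\
\Av_i(\hat w[g])=-\sum_{l=1}^{i-1}c_{il}g_l,\qquad c_{il}=\frac{(l+1)(i+l)(i-l+1)}{2i(i+1)}\le\frac{l+1}2,\label{eq:coef}\\
(2k+1)g_k=(k-1)g_{k-1}-2\big(\hat w_k[g]-\hat w_{k-1}[g]\big).\label{eq:inv}
\end{gather}
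By \eqref{eq:inv}, every sequence $\hat w$ with $\hat w_0=0$ equals $\hat w[g]$ for a unique $g$, and
\begin{align}\label{eq:filter}
|g_k|\le\sum_{l=1}^k2^{l-k}\,l^{-1}|\hat w_l-\hat w_{l-1}| .
\end{align}

For triples $(x_k,g_k,\phi_k)$, put $\cD_{ik}=\phi_i-\phi_k-\ip{g_k}{x_i-x_k}$. We use the following result \citep[Theorem~4]{taylor}. Given finitely many triples in a Euclidean space, there is a $\lambda$-smooth convex function with values $\phi_k$ and gradients $g_k$ at the points $x_k$ if and only if
\begin{align}\label{eq:interp}
\cD_{ik}\ge\tfrac1{2\lambda}|g_i-g_k|^2\qquad\text{for all }i,k .
\end{align}
For a pair of indices $i,k$ we always write
\[
a=\min(i,k),\qquad b=\max(i,k),\qquad \mu_{ik}=a^{-7/4}(1-a/b).
\]
Surpluses and errors in \eqref{eq:interp} will be measured in units of $\mu_{ik}$.

\subsubsection{A Euclidean Trajectory with a Surplus}

\begin{lemma}\label{lem:surplus}
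For every $T>0$ there are $C>0$, real numbers $\phi_k$ and vectors $g_k\in\operatorname{span}(e_0,\dots,e_k)\subset\ell_2$ with the following properties. Here $\hat w=\hat w[g]$, and $\cD$ refers to the triples $(\Av_k(\hat w),g_k,\phi_k)$.
\begin{itemize}
\item[(a)] For $k\ge1$: $|g_k|^2\le Ck^{-11/4}$, $|\phi_k|\le Ck^{-7/4}$ and $\big||\hat w_k|^2-|\hat w_{k-1}|^2\big|\le Ck^{-3/4}$.
\item[(b)] For $i,k\ge C$: $\cD_{ik}\ge T|g_i-g_k|^2+\mu_{ik}$.
\item[(c)] For $k\ge C$ and $i\ge2k$: $\phi_k-\phi_i\ge k^{-7/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
We add two trajectories with orthogonal supports. The first handles nearby indices and the second handles distant ones.

\emph{First trajectory.} Fix an integer $M\ge32(T+1)$. Constants below may depend on $M$. For $j,k\ge1$ put
\[
\sigma_j=j^{-11/8},\qquad o_j=\tfrac{M+2}2\sum_{l\ge j}\sigma_l^2,\qquad S_k=\{j\ge1:k-M<j\le k\},\qquad g'_k=-\sum_{j\in S_k}\sigma_je_j .
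\]
Let $y_i=\Av_i(\hat w[g'])$. By \eqref{eq:coef},
\[
V_{ij}:=\sigma_j\ip{e_j}{y_i}-o_j=\sigma_j^2\sum_{l=j}^{\min(i-1,\,j+M-1)}c_{il}-o_j,\qquad |V_{ij}|\le Cj^{-7/4}.
\]
Choose the values $\phi'_k=-\sum_{j\in S_k}V_{kj}$. Then
\begin{align}\label{eq:chain}
\cD'_{ik}=\sum_{j\in S_k}V_{ij}-\sum_{j\in S_i}V_{ij},\qquad |\cD'_{ik}|\le Ca^{-7/4},\qquad |\phi_k'|\le Ck^{-7/4}.
\end{align}
For $|i-l|\le i/2$ we have $c_{il}=(i-l+1)(1+\mathcal O(|i-l|/i))$ and $\sigma_l^2=\sigma_i^2(1+\mathcal O(|i-l|/i))$. So if $m=i-j$ satisfies $|m|\le i/2$, then
\[
V_{ij}+o_i=\sigma_i^2\big(v(m)+\mathcal O(m^2/i)\big),\qquad
v(m)=\begin{cases}\frac{M+2}2|m|,&m\le0,\\[2pt] \frac12m(m+1-M),&0\le m\le M,\\[2pt] \frac M2+(\frac M2-1)(m-M),&m\ge M.\end{cases}
\]
Observe that $v(i-j)\le0$ for $j\in S_i$, and $v(i-j)\ge\frac M4\operatorname{dist}(j,S_i)$ for $j\notin S_i$.

Suppose that $0<|i-k|\le c_0i$, where $c_0$ is small in terms of $M$. In particular $i\ge1/c_0$, so $|S_i|=|S_k|=M$, and we may add $o_i$ to every term of both sums in \eqref{eq:chain}. Cancel the common indices. The set $S_k\setminus S_i$ contains an index at distance $|i-k|$ from $S_i$, and every index involved has $|m|\le(M+1)|i-k|$. For small $c_0$ we therefore get
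\[
\cD'_{ik}\ge\sigma_i^2\Big(\frac M4|i-k|-\frac{C|i-k|^2}{i}\Big)\ge\frac M8\sigma_i^2|i-k| .
\]
In the same range, $|g'_i-g'_k|^2$ and $\mu_{ik}$ are both at most $4\sigma_i^2|i-k|$. Together with \eqref{eq:chain}, this shows that
\begin{align}\label{eq:nearfar}
\cD'_{ik}-T|g'_i-g'_k|^2-\mu_{ik}\ge\begin{cases}0,&|i-k|\le c_0i,\\-Ca^{-7/4},&\text{otherwise.}\end{cases}
\end{align}

\emph{Second trajectory.} Let $g''_k=-\Lambda k^{-15/8}e_0$, and write $\Av_k(\hat w[g''])=Y_ke_0$. As $k\to\infty$, we have $\ip{e_0}{\hat w_k[g'']}\sim4\Lambda k^{1/8}$ and $Y_k\sim\frac{64}{17}\Lambda k^{1/8}$. By \eqref{eq:av}, $Y_{k+1}-Y_k\sim\frac8{17}\Lambda k^{-7/8}$. Choose $\phi''_k=\sum_{l\ge k}|g''_l|(Y_{l+1}-Y_l)$. For large $a$,
\[
\cD''_{ik}=\sum_{l=a}^{b-1}|g''_l-g''_k|\,(Y_{l+1}-Y_l)\ge0 .
\]
If $|i-k|>c_0i$, then $b>(1+c_0)a$. The terms with $1+c_0/3\le l/a\le1+2c_0/3$ then give $\cD''_{ik}\ge c\Lambda^2a^{-7/4}$, with $c>0$ independent of $\Lambda$. Likewise, $\phi''_k-\phi''_i\ge c\Lambda^2k^{-7/4}$ for large $k$ and $i\ge2k$.

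Now set $g=g'+g''$ and $\phi=\phi'+\phi''$. Fix $\Lambda$ so large that $\cD''$ covers the deficit in \eqref{eq:nearfar} and (c) holds. For large $a$ we also have
\[
T|g''_i-g''_k|^2\le2T\Lambda^2a^{-2}\mu_{ik}\le\tfrac12\mu_{ik}.
\]
This gives (b) with $\frac12\mu_{ik}$ in place of $\mu_{ik}$. Replacing $(g,\phi)$ by $(\sqrt2g,2\phi)$ gives (b) as stated.

The first two bounds in (a) follow from the definitions and \eqref{eq:chain}. For the third, at most $M+1$ coordinates of $\hat w[g']$ change at step $k$, and each has size $\mathcal O(k\sigma_k)=\mathcal O(k^{-3/8})$. The vector $\hat w_k[g'']$ has size $\mathcal O(k^{1/8})$ and changes by $\mathcal O(k^{-7/8})$.
\end{proof}

\subsubsection{An Undamped Rotation}

\begin{lemma}\label{lem:rotation}
Let $0<\omega\le1$ and $\zeta=e^{\mathrm i\omega}$. Define $g_k\in\mathbb C$ by $\hat w_k[g]=\zeta^k-1$, and put $y_k=\Av_k((\zeta^l)_l)$ and $\phi_k=|g_k|^2/(2\omega^2)$. There are absolute constants $c,C>0$ such that $|g_k|\le C\omega/k$ for $k\ge1$, $|g_k|\ge c\omega/k$ for $k\ge C$, and the triples $(y_k,g_k,\phi_k)$ satisfy
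\[
\cD_{ik}\ge\frac{|g_i-g_k|^2}{2\omega^2}-C\big(1+\omega^2b^{3/4}\big)\mu_{ik}.
\]
\end{lemma}

\begin{proof}
Let $\alpha=-2(\zeta-1)/(2\zeta-1)$. Then $|\alpha|\asymp\omega$ and $\alpha(\zeta-1)=2\omega^2+\mathcal O(\omega^3)$. By \eqref{eq:inv}, the remainder $\pi_k=kg_k-\alpha\zeta^k$ satisfies $\pi_0=-\alpha$ and
\[
(2+1/k)\pi_k=\pi_{k-1}-\alpha\zeta^k/k .
\]
Thus $|\pi_k|\le C\omega/k$, that is, $g_k=\alpha\zeta^k/k+\mathcal O(\omega/k^2)$. This proves the bounds on $|g_k|$ and gives
\[
\frac{g_{k+1}-g_k}{\omega^2}=\frac{2\zeta^k}k+\mathcal O\Big(\frac\omega k+\frac1{\omega k^2}\Big).
\]
Summation by parts gives $|y_k|\le C/(\omega k)$, so \eqref{eq:av} implies $y_{k+1}-y_k=2\zeta^k/k+\mathcal O(1/(\omega k^2))$. Hence $\tilde y_k=y_k-g_k/\omega^2$ has increments $\mathcal O(\omega/k+1/(\omega k^2))$. Finally,
\[
\Big|\cD_{ik}-\frac{|g_i-g_k|^2}{2\omega^2}\Big|=|\ip{g_k}{\tilde y_i-\tilde y_k}|\le\frac Ca\sum_{l=a}^{b-1}\Big(\frac{\omega^2}l+\frac1{l^2}\Big)\le\frac{C(1+\omega^2b^{3/4})}{a}\sum_{l=a}^{b-1}l^{-7/4},
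\]
and the last sum is at most $Ca^{-3/4}(1-a/b)$.
\end{proof}

\subsubsection{The Lower Bound for Rotation-Invariant Mirror Maps}

Let $r=2\sqrt\Theta$, and let $\cW=\R\times\R^{2N+2}\times\mathbb C$ carry the Euclidean norm. Call $\Psi:\cW\to\R$ \emph{admissible} if it is convex and $1$-smooth, $\Psi(0)=0$, $\Psi(w)\ge|w|^2/(6\Theta)$, and $\Psi(\beta,v,u)$ depends on $v$ and $u$ only through $|v|$ and $|u|$. Its gradient then has the form
\[
\nabla\Psi(\beta,v,u)=(\beta',\eta_vv,\eta_uu),
\]
where $\beta'\in\R$ and $\eta_v,\eta_u\in[0,1]$ depend only on $(\beta,|v|,|u|)$.

\begin{proposition}\label{prop:model}
Let $0<\lambda\le1$. There are positive constants $K,c_*,C_*$ and $\epsilon\le\frac12$, depending only on $\Theta$ and $\lambda$, such that the following holds for $N>K$. Let $\Psi$ be admissible. Let $\bar w=(\beta,\bar v,\delta)$ satisfy $|\bar v|=r$, $\delta>0$ and $|\bar w|\le10\Theta$. Suppose that at $\bar w$, with $E=\eta_u\delta^2$,
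\begin{align}\label{eq:hyp}
\eta_v\ge r^{-2},\qquad 0<E\le\epsilon^4N^{-1/2},\qquad E\eta_u\le\epsilon^4N^{-1}.
\end{align}
Then there is a $\lambda$-smooth convex $\tilde f:\cW\to\R$, with a minimizer of norm at most $C_*$, on which \eqref{BNAG} with $s=1$ and $h^*=\Psi$ has $|\nabla\tilde f(x_k)|^2\ge c_*E/N^2$ for $1\le k\le N$.
\end{proposition}

\begin{proof}
We choose integers $K_0$ and $K$ and then the number $\epsilon$, in this order. The constants $c,C$ do not depend on $K$, $\epsilon$, $N$, $\Psi$ or $\bar w$. Constants $C_K$ may depend on $K$.

\emph{Step 1: moving from the origin to $\bar w$.} Let $K\ge K_0\ge10$. Put $\gamma_k=Z^{-1}(k+K_0)^{-6}$ for $1\le k\le K$ and $\gamma_k=0$ for $k>K$. Here $Z\asymp K_0^{-4}$ is chosen so that $\frac12\sum_k(k+1)\gamma_k=1$. Let $\theta_k=\hat w_k[-\gamma]$, so that $\theta_k=1$ for $k>K$. Since $\gamma_k\ge\gamma_{k-1}/2$ for $2\le k\le K$, \eqref{eq:inv} shows that $0=\theta_0<\dots<\theta_K$. With absolute constants,
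\begin{align}\label{eq:theta}
\theta_k\asymp\min(k,K_0)^2/K_0^2,\qquad |1-\theta_k|\le CK_0^4(k+1)^{-4}.
\end{align}
The function $\psi(\theta)=\ip{\bar w}{\nabla\Psi(\theta\bar w)}$ is non-decreasing and $C$-Lipschitz, and $c\theta\le\psi(\theta)\le C\theta$ for $\theta\ge0$. These constants depend only on $\Theta$. Let $t_k=\Av_k((\psi(\theta_l))_l)$. By \eqref{eq:av},
\[
t_{k+1}-t_k=\frac2{(k+2)B_k}\sum_{l=0}^{k-1}(l+1)\big(\psi(\theta_k)-\psi(\theta_l)\big).
\]
For $k\le K$ all terms are non-negative. By \eqref{eq:theta}, those with $l\le c\min(k,K_0)$ have $\psi(\theta_l)\le\psi(\theta_k)/2$. Therefore
\[
t_{k+1}-t_k\ge\frac{c\min(k,K_0)^4}{K_0^2k^3}\ge c'K_0(\gamma_k-\gamma_{k+1})\qquad(1\le k\le K),
\]
where $c'>0$ depends only on $\Theta$. The last step uses $\gamma_k-\gamma_{k+1}\le CK_0^{-3}$ for $k<K_0$ and $\gamma_k\le CK_0^4k^{-6}$ for $k\ge K_0$.

Fix $K_0$ so that $c'K_0\ge2(10\Theta)^2/\lambda$. From now on, constants may depend on $K_0$. We have $\psi(\theta_K)-t_{K+1}\ge\psi(\theta_K)/B_{K+1}\ge cK^{-2}$, while $|\psi(\theta_K)-\psi(1)|\le CK^{-4}$. So $\psi(1)\ge t_{K+1}$ for large $K$, and then $t_k\ge t_{K+1}$ for all $k>K$.

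Let $\Phi'$ interpolate the values $-\gamma_k$ linearly at $t_1<\dots<t_{K+1}$ and be constant outside this range. Let $\Phi$ be its primitive that vanishes on $[t_{K+1},\infty)$. Then $\Phi$ is convex and $\lambda/(2|\bar w|^2)$-smooth, so
\begin{align}\label{eq:load}
\Phi(t_i)-\Phi(t_k)+\gamma_k(t_i-t_k)\ge\tfrac1\lambda|\bar w|^2(\gamma_i-\gamma_k)^2\qquad\text{for all }i,k\ge1 .
\end{align}

\emph{Step 2: the trajectory.} Split $\R^{2N+2}=\R\times\R^{2N+1}$ so that $\bar v=(r,0)$. Mark with a superscript $A$ the sequences of Lemma~\ref{lem:surplus} for $T=r^2/\lambda$. Up to index $2N$ they lie in $\R^{2N+1}$. Mark with a superscript $B$ the sequences of Lemma~\ref{lem:rotation} for $\omega=\sqrt{\lambda\eta_u}$. For $0\le k\le2N$ put
\[
\nu=\epsilon N^{-1/8},\qquad \rho_k=r-\sqrt{r^2-\nu^2|\hat w_k^A|^2},
\]
and define scalars $g^\rho_k$ by $\hat w[g^\rho]=-\rho$. For small $\epsilon$, Lemma~\ref{lem:surplus}(a) gives $\nu^2|\hat w^A_k|^2\le C\epsilon^2$ and $|\rho_k-\rho_{k-1}|\le C\nu^2k^{-3/4}$. Together with \eqref{eq:filter}, Lemma~\ref{lem:rotation} and \eqref{eq:hyp}, this gives
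\begin{align}\label{eq:small}
0\le\rho_k\le C\epsilon^2,\qquad |g_k^\rho|\le C\nu^2k^{-7/4},\qquad \delta|g_k^B|\le C\sqrt E/k,\qquad \delta\omega\le\sqrt E\le\nu^2 .
\end{align}
For $1\le k\le2N$ define
\begin{align*}
g_k&=-\gamma_k\bar w+\big(0,\ (g^\rho_k,\ \nu g_k^A),\ \delta g_k^B\big),\\
x_k&=\Av_k\big(\nabla\Psi(\hat w[g])\big),\\
\phi_k&=\Phi(t_k)+\eta_v\nu^2\phi_k^A+E\phi_k^B .
\end{align*}
By linearity, $\hat w_k:=\hat w_k[g]=\hat w_k^\circ-(1-\theta_k)\bar w$, where
\[
\hat w^\circ_k=\big(\beta,\ (r-\rho_k,\ \nu\hat w_k^A),\ \delta\zeta^k\big).
\]
The last two blocks of $\hat w_k^\circ$ have lengths exactly $r$ and $\delta$. Hence, with the coefficients taken at $\bar w$,
\begin{align}\label{eq:ideal}
\nabla\Psi(\hat w_k^\circ)=\big(\beta',\ \eta_v(r-\rho_k,\ \nu\hat w_k^A),\ \eta_u\delta\zeta^k\big).
\end{align}
For $k>K$ it follows that
\[
x_k=\Av_k\big(\nabla\Psi(\hat w^\circ)\big)+\frac{z}{B_k},\qquad z=\sum_{l=0}^K(l+1)\big(\nabla\Psi(\hat w_l)-\nabla\Psi(\hat w_l^\circ)\big).
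\]
Smoothness and \eqref{eq:theta} give $|z|\le C$.

The component of $z$ in $\R^{2N+1}$ is smaller. Let $\eta_l\in[0,1]$ be the coefficient of the middle block of $\nabla\Psi$ at $\hat w_l$. Comparing the first coordinates of that block gives
\[
|\eta_l(\theta_lr-\rho_l)-\eta_v(r-\rho_l)|\le C|1-\theta_l| .
\]
Since $r-\rho_l\ge r/2$, this implies $|\eta_l-\eta_v|\le C|1-\theta_l|$. So the component in question has norm at most $C\nu\sum_l(l+1)^{-3}|\hat w_l^A|\le C\nu$. With \eqref{eq:small}, we conclude that
\begin{align}\label{eq:transient}
|\ip{g_k}{z}|\le C\nu^2\qquad(K<k\le2N).
\end{align}

\emph{Step 3: pairs with $K<a<b\le2N$.} Here $\gamma_i=\gamma_k=0$ and $\Phi(t_i)=\Phi(t_k)=0$. By \eqref{eq:ideal}, the triples $(x_k,g_k,\phi_k)$ satisfy
\[
\cD_{ik}=\eta_v\nu^2\cD^A_{ik}+E\cD^B_{ik}+\eta_vg_k^\rho\big(\Av_i(\rho)-\Av_k(\rho)\big)-\ip{g_k}{z}\big(B_i^{-1}-B_k^{-1}\big).
\]
We estimate the four terms, using $1-B_a/B_b\le2(1-a/b)$.
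\begin{itemize}
\item By Lemma~\ref{lem:surplus}(b), the first is at least $\frac1\lambda\nu^2|g_i^A-g_k^A|^2+r^{-2}\nu^2\mu_{ik}$.
\item By Lemma~\ref{lem:rotation} and \eqref{eq:hyp}, the second is at least $\frac1{2\lambda}\delta^2|g_i^B-g_k^B|^2-C\epsilon^2\nu^2\mu_{ik}$.
\item Since $|\Av_i(\rho)-\Av_k(\rho)|\le(1-B_a/B_b)\max_l\rho_l$, the third has modulus at most $C\epsilon^2\nu^2\mu_{ik}$.
\item By \eqref{eq:transient}, the fourth has modulus at most $C\nu^2a^{-2}(1-a/b)\le CK^{-1/4}\nu^2\mu_{ik}$.
\end{itemize}
Also $|g_i^\rho-g_k^\rho|^2\le C\nu^4a^{-7/2}\le C\epsilon^2\nu^2\mu_{ik}$, because $1-a/b\ge1/(2a)$. For large $K$ and small $\epsilon$ we obtain
\begin{align}\label{eq:late}
\cD_{ik}\ge\tfrac1{2\lambda}|g_i-g_k|^2+\tfrac12r^{-2}\nu^2\mu_{ik}.
\end{align}

We will interpolate the triples with $k\le N$ together with the extra triple $(x_{2N},0,\phi_{2N})$, which supplies a minimizer. The conditions \eqref{eq:interp} that involve the extra triple are
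\begin{align}\label{eq:star}
\cD_{2N,k}\ge\tfrac1{2\lambda}|g_k|^2,\qquad \phi_k-\phi_{2N}\ge\tfrac1{2\lambda}|g_k|^2 .
\end{align}
Let $K<k\le N$. By \eqref{eq:late}, Lemma~\ref{lem:surplus}(c) and $E\phi^B_{2N}\le C\nu^4N^{-2}$, both left sides are at least $c\nu^2k^{-7/4}$. On the other hand, $|g_k|^2\le C\nu^2k^{-2}$. So \eqref{eq:star} holds when $K$ is large. We now fix $K$, also larger than the thresholds in both lemmas.

\emph{Step 4: pairs with $a\le K$ and $a<b\le2N$.} For $l\le K$, \eqref{eq:small} gives $|\hat w_l-\theta_l\bar w|\le C_K\epsilon$. For $l>K$, \eqref{eq:ideal} gives
\[
\ip{\bar w}{\nabla\Psi(\hat w_l)}-\psi(1)=-\eta_vr\rho_l+E(\cos l\omega-1)=\mathcal O(\epsilon^2).
\]
Hence, for all $k\le2N$,
\[
|\ip{\bar w}{x_k}-t_k|+|g_k+\gamma_k\bar w|+|\phi_k-\Phi(t_k)|\le C_K\epsilon,\qquad |x_k|\le C .
\]
Combining this with \eqref{eq:load}, we find
\[
\cD_{ik}-\tfrac1{2\lambda}|g_i-g_k|^2\ge\tfrac{r^2}{2\lambda}\min_{l\le K}(\gamma_l-\gamma_{l+1})^2-C_K\epsilon,
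\]
which is positive for small $\epsilon$. Since $\gamma_{2N}=0$, the same estimate holds with $g_{2N}$ replaced by $0$. This gives \eqref{eq:star} for $k\le K$.

\emph{Step 5: conclusion.} All conditions \eqref{eq:interp} hold, so an interpolating function $\tilde f$ exists. It is minimized at $x_{2N}$, and $|x_{2N}|\le C$. Each $x_k$ depends only on $g_1,\dots,g_{k-1}$, so by induction $x_1,\dots,x_N$ are the iterates of \eqref{BNAG} on $\tilde f$. For $k\le K$ and small $\epsilon$ we have $|g_k|\ge r\gamma_K/2$. For $K<k\le N$, Lemma~\ref{lem:rotation} gives $|g_k|^2\ge\delta^2|g_k^B|^2\ge c\lambda E/N^2$.
\end{proof}

\subsubsection{From an Arbitrary Mirror Map to a Rotation-Invariant One}

Apply Proposition~\ref{prop:model} with $\lambda=sL/4$. As $G_N$ is non-increasing in $N$, it suffices to treat $N>K$. It also suffices to treat $R=2C_*$. Indeed, replacing $h$ and $f$ by $t^2h(\cdot/t)$ and $t^2f(\cdot/t)$ preserves $\Theta$ and $L$, and it multiplies iterates, gradients and minimizers by $t$.

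Fix $N$, and let $h_d$ be any $\Theta$-mirror maps on $\ell_p^d$ along a sequence of dimensions $d\to\infty$. We show that the claimed bound holds for some member of this sequence. Applying this to a sequence of counterexamples proves that $d_0$ exists.

\emph{Symmetrization.} Let $n=\lceil C_1N^{p/2}\rceil$, with $C_1\ge1$ chosen below. On $\cX=\R^{2N+2}\times\mathbb C^{n+1}$ define
\[
\|w\|_{\cX}=\Big(|v|^q+\sum_{j=1}^{n+1}|u_j|^q\Big)^{1/q},\qquad w=(v,u_1,\dots,u_{n+1}).
\]
Let $d'=\lfloor d/(n+2)\rfloor$, and let $m_q$ be the $q$-th absolute moment of a standard Gaussian. Take independent standard Gaussian matrices $\Gamma_j$ with $d'$ rows, and set
\[
J_dw=(m_qd')^{-1/q}(\Gamma_0v,\Gamma_1u_1,\dots,\Gamma_{n+1}u_{n+1},0)\in\R^d .
\]
For fixed $w$, the law of large numbers gives $\|J_dw\|_q\to\|w\|_{\cX}$ in probability. Jensen's inequality gives $\mathbb E\|J_dw\|_q^2\le\|w\|_{\cX}^2$.

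The Gaussian Poincar\'e inequality states that $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|_2^2$ for a $C^1$ function $\varphi$ of a standard Gaussian vector. Since $\|\nabla h_d^*(y)\|_2\le\|\nabla h_d^*(y)\|_p\le\|y\|_q$, it implies
\[
\operatorname{Var}h_d^*(J_dw)\le(m_qd')^{-2/q}\|w\|_{\cX}^4\longrightarrow0 .
\]
The means $w\mapsto\mathbb Eh_d^*(J_dw)$ are convex, lie between $0$ and $\frac12\|w\|_{\cX}^2$, and depend only on the lengths of the blocks. A subsequence therefore converges to a convex function $\Psi_0$ with the same invariance. Along a further subsequence, almost surely,
\[
h_d^*(J_dw)\to\Psi_0(w)\quad\text{and}\quad\|J_dw\|_q\to\|w\|_{\cX}\qquad\text{for all rational }w .
\]
Fix such a realization. Finite convex functions that converge on a dense set converge locally uniformly \citep[Theorem~10.8]{rockafellar}. Passing to the limit in \eqref{eq:growth} and in the smoothness inequality for $h_d^*$, we get
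\begin{align}\label{eq:limit}
\tfrac1{2\Theta}\|w\|_{\cX}^2\le\Psi_0(w)\le\tfrac12\|w\|_{\cX}^2,\qquad \Psi_0(w+y)+\Psi_0(w-y)-2\Psi_0(w)\le\|y\|_{\cX}^2 .
\end{align}
In particular, $\Psi_0$ is differentiable. When differentiable convex functions converge to a differentiable limit, their gradients converge locally uniformly \citep[Theorem~25.7]{rockafellar}. Thus $\nabla(h_d^*\circ J_d)\to\nabla\Psi_0$ locally uniformly.

\emph{A plane of low curvature.} Fix $\bar v$ with $|\bar v|=r$, and put $\delta_0=(n+1)^{-1/q}$ and $E=2r^2/n$. Let $w^{(j)}=(\bar v,\delta_0,\dots,\delta_0,0,\dots,0)$ have $j$ entries equal to $\delta_0$. By \eqref{eq:limit}, all the values $\Psi_0(w^{(j)})$ lie in $[0,2r^2]$. So some $j\in\{1,\dots,n\}$ satisfies
\[
\Psi_0(w^{(j+1)})-\Psi_0(w^{(j)})\le E .
\]
For this $j$, define $\iota:\cW\to\cX$ by
\[
\iota(\beta,v,u)=(v,\underbrace{j^{-1/q}\beta,\dots,j^{-1/q}\beta}_{j},u,0,\dots,0).
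\]
Then $|w|/\sqrt3\le\|\iota w\|_{\cX}\le|w|$, so $\Psi=\Psi_0\circ\iota$ is admissible by \eqref{eq:limit}.

Take $\beta=j^{1/q}\delta_0\le1$. The function $\chi(t)=\Psi(\beta,\bar v,t)$ is even and convex, and $\chi(\delta_0)-\chi(0)\le E$. Hence $t\chi'(t)\le E$ at $t=\delta_0/2$. Since $t\chi'(t)$ is continuous and tends to infinity, there is $\delta\ge\delta_0/2$ with $\delta\chi'(\delta)=E$.

We check the hypotheses of Proposition~\ref{prop:model} at $\bar w=(\beta,\bar v,\delta)$, where $\eta_u\delta^2=E$. First, $\Psi(\bar w)\le\chi(0)+E\le4r^2$, so $|\bar w|^2\le96\Theta^2$. Next,
\[
E\le\frac{2r^2}{C_1\sqrt N},\qquad E\eta_u\le\frac{4E^2}{\delta_0^2}\le32r^4n^{-2/p}\le\frac{32r^4}{C_1N}.
\]
The choice $C_1=32r^4\epsilon^{-4}$ gives the last two conditions in \eqref{eq:hyp}. Finally, convexity and \eqref{eq:limit} give
\[
\eta_vr^2+E\ge\Psi(\bar w)-\Psi(\beta,0,0)\ge\frac{r^2}{2\Theta}-\frac12=\frac32,
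\]
so $\eta_v\ge r^{-2}$. Let $\tilde f$ be the function from Proposition~\ref{prop:model}, with minimizer $\tilde x$, $|\tilde x|\le C_*$.

\emph{The objective.} Put $P_d=J_d\iota$. For large $d$ we have $\frac12|w|\le\|P_dw\|_q\le2|w|$ on $\cW$. Define
\[
f_d(x)=\frac1s\,\tilde f(P_d^\top x),\qquad\text{so that}\qquad \nabla f_d(x)=\frac1sP_d\nabla\tilde f(P_d^\top x).
\]
This function is convex, and it is smooth in $\ell_p^d$ with constant $4\lambda/s=L$. By the Hahn--Banach theorem, the functional $P_dw\mapsto\ip{\tilde x}{w}$ extends to a vector $x^*$ with $P_d^\top x^*=\tilde x$ and $\|x^*\|_p\le2C_*$. Thus $f_d\in\mathcal F_L(R)$.

Let $x_k$ be the iterates of \eqref{BNAG} for $(f_d,h_d)$. The dual iterates stay in the range of $P_d$, and $P_d^\top\nabla h_d^*(P_dw)=\nabla(h_d^*\circ P_d)(w)$. So $P_d^\top x_k$ are the iterates for $\tilde f$ with step-size $1$ and with $h_d^*\circ P_d$ in place of $h^*$. By induction on $k\le N$, they converge as $d\to\infty$ to the iterates of Proposition~\ref{prop:model}. For large $d$ in the subsequence, therefore,
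\[
\min_{1\le k\le N}\|\nabla f_d(x_k)\|_q^2\ge\frac{c_*E}{8s^2N^2}\ge\frac{c_*r^2}{32\,C_1C_*^2}\cdot\frac{R^2}{s^2N^{2+p/2}} .
\]
The prefactor depends only on $\Theta$ and $sL$, which proves Theorem~\ref{thm:lower}. \qed

\end{document}
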